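\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\A}{\mathbb A}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Dual Representation of Quasiconvex Conditional Maps\\
without a Reference Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frittelli and Maggis represented the monotone, regular, lower semicontinuous
quasiconvex maps between lattices of random variables on a fixed probability
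space. We first extend their formula, read as a least upper bound, to
nondominated families of measures. We then consider bounded Borel payoffs on
the product of a Polish space of states and a compact metric space, and
monotone, regular, quasiconvex maps that are upper semianalytic jointly in
the state and the payoff. For such a map, the dual supremum (with the left
continuous dual function) is attained within any $\varepsilon>0$, in every
state, by a universally measurable kernel if and only if the map is lower
semicontinuous under every prior on the states. Convexity, cash additivity
and tightness are not assumed. A sublinear example shows that an upper
semianalytic dual function need not exist.
\end{abstract}

\section{Introduction}

When cash additivity is given up, quasiconvexity is the property of a risk
measure that expresses a preference for diversification \cite{CMMM,DK}. The
duality for real valued quasiconvex functions is classical \cite{PV}. Its
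conditional form is due to Frittelli and Maggis.

\begin{theorem}[\cite{FM}, Theorem 8 of the arXiv version]\label{FMth}
Let $(\Omega,\F,\mathbb P)$ be a probability space and $\G\subseteq\F$. Let
$L_\F$ and $L_\G$ be vector lattices of $\F$- and $\G$-measurable random
variables, stable under multiplication by indicators. Suppose that the order
continuous dual $L_\F^*$ lies in $L^1$, has the same stability and separates
points. If $\pi:L_\F\to L_\G$ is monotone, quasiconvex, regular and
$\sigma(L_\F,L_\F^*)$-lower semicontinuous, then
\begin{equation}\label{FMf}
\pi(X)=\esssup_Q\ \essinf_{\xi\in L_\F}
\{\pi(\xi)\mid E_Q[\xi|\G]\ge E_Q[X|\G]\ \ Q\text{-a.s.}\},
\end{equation}
where $Q$ runs over the probabilities with density in $L_\F^*$.
\end{theorem}

Later versions treat modules, evenly quasiconvex maps and uniqueness
\cite{FMa,FMb,BCDK}. They all keep the measure $\mathbb P$, which is not
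available under model uncertainty. Without it, representations are known for
real valued maps \cite{MMS,LS}, and for conditional sublinear expectations
under a hypothesis that provides essential suprema \cite{Co}. Nutz and van
Handel \cite{NvH} construct conditional sublinear expectations state by state
from sets of measures with analytic graph.

The work closest to ours is that of Bartl \cite{Ba}. He raises the reverse
question: does a given conditional map come from sets of measures, and must
their graph be analytic? His answer, for a countably generated $\G$ on a
Polish space, is positive for monotone convex maps that leave the
$\G$-measurable functions fixed, are continuous from below, and are
continuous from above along continuous functions. The last hypothesis forces
tightness, and it lets one compute the penalty function from countably many
continuous payoffs. It fails for a map as simple as the Lebesgue essential
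supremum, which Theorem \ref{FMth} covers.

We first extend Theorem \ref{FMth} to arbitrary measurable spaces and
nondominated dual spaces (Theorem \ref{qs}). Each term of the resulting
supremum is defined only almost surely under its own measure, so this does not
yet give a formula in each state. Our main result, Theorem \ref{main}, does.
Let $\Omega=S\times E$ with $S$ Polish and $E$ compact metric. Let $\pi$ be a
monotone, regular, quasiconvex map on the bounded Borel functions, jointly
upper semianalytic in the state and the payoff. We show that $\pi$ is lower
semicontinuous under every probability on $S$ if and only if, for all $X$ and
$\varepsilon>0$, some universally measurable kernel $\kappa$ satisfies
\[
R\Big(s,\int X(s,e)\,\kappa_s(de),\kappa_s\Big)\ge\pi(X)(s)-\varepsilon
\qquad\text{for every }s\in S .
\]
Here $R(s,\cdot,\cdot)$ is the left continuous dual function of $\pi$ in the
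state $s$. Lower semicontinuity in each state is enough under an additional
regularity condition, or under an additional axiom (Theorem \ref{point}).

The usual proof of such a statement shows that the dual function is upper
semianalytic and applies the Jankov--von Neumann theorem. This cannot work
here. Proposition \ref{ex1} gives a sublinear map, covered by our theorem,
that has no upper semianalytic dual function at all. Thus the analytic graph
in \cite{Ba} does not survive the removal of continuity from above. We
approximate $R$ from below in $\omega_1$ analytic steps, and prove that each
single measure sees only countably many steps. The key statement is Lemma
\ref{key}.

Two classes of maps illustrate the scope of the result (see Remark
\ref{classes}).
\begin{enumerate}
\item \emph{Robust certainty equivalents.} These are the maps
$\sup_{q\in\mathcal Q(s)}\ell^{-1}(\int\ell(X(s,e))\,q(de))$, where
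$\ell:\R\to\R$ is convex and strictly increasing and the nonempty sets
$\mathcal Q(s)$ have analytic graph. In general they are neither convex nor
continuous from above.
\item \emph{Conditional nonlinear expectations.} On product spaces, the maps
of \cite{NvH} and \cite{Ba} satisfy our hypotheses.
\end{enumerate}

Section \ref{s2} contains the definitions and statements, and Section
\ref{s3} the tools. Section \ref{s4} outlines and then gives the proofs. The
two measurability lemmas and the counterexamples are proved in the Appendix.

\section{The dual representation}\label{s2}

\subsection{The quasi-sure representation}

\textbf{Standing assumptions.} Let $(\Omega,\F)$ be a measurable space and
$\G\subseteq\F$ a sigma algebra.
\begin{description}
\item[(a)] $L_\F$ (resp.\ $L_\G$) is a vector space of real $\F$-measurable
(resp.\ $\G$-measurable) functions, stable under multiplication by indicators
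of sets in $\F$ (resp.\ $\G$).
\item[(b)] $L^*$ is a vector space of finite signed measures on $\F$ that
integrate all elements of $L_\F$. It is stable under restriction to sets in
$\F$.
\end{description}
Let $\mathcal P$ be the set of probabilities in $L^*$. A set is \emph{polar}
if it is null for all $Q\in\mathcal P$, and q.s.\ means outside a polar set.

\begin{definition}
A map $\pi:L_\F\to L_\G$ satisfies
\begin{description}
\item[(MON)] if $X\le X'$ implies $\pi(X)\le\pi(X')$ q.s.;
\item[(QCO)] if $\pi(\lambda X+(1-\lambda)X')\le\pi(X)\vee\pi(X')$ q.s.\ for
all constants $\lambda\in[0,1]$;
\item[(REG)] if $\pi(X1_A+X'1_{A^c})=\pi(X)1_A+\pi(X')1_{A^c}$ q.s.\ for all
$A\in\G$;
\item[(LSC)] if $\{X\mid\pi(X)\le Y\text{ q.s.}\}$ is
$\sigma(L_\F,L^*)$-closed for all $Y\in L_\G$.
\end{description}
\end{definition}

For $Q\in\mathcal P$ put, with the essential infimum taken under $Q$,
\[
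K(X,Q):=\essinf_{\xi\in L_\F}\{\pi(\xi)\mid E_Q[\xi|\G]\ge E_Q[X|\G]\ \
Q\text{-a.s.}\}.
\]
The choice $\xi=X$ shows that $K(X,Q)\le\pi(X)$ $Q$-a.s.

\begin{theorem}\label{qs}
If $\pi$ is (MON), (QCO), (REG) and (LSC), then $\pi(X)$ is the least upper
bound of the $K(X,Q)$. That is, if $Z:\Omega\to[-\infty,\infty]$ is
$\G$-measurable and $Z\ge K(X,Q)$ $Q$-a.s.\ for every $Q\in\mathcal P$, then
$Z\ge\pi(X)$ q.s.
\end{theorem}

\begin{remark}
To recover Theorem \ref{FMth}, pass to representatives, let $L^*$ consist of
the measures with density in $L_\F^*$, and let $Z$ be the right hand side of
\eqref{FMf}. If the largest polar set in $\G$ is not $\mathbb P$-null, all
elements of $L_\F$ vanish a.s.\ on it, because $L_\F^*$ separates points.
There $\pi=\pi(0)$, so this set affects neither (LSC) nor \eqref{FMf}.
\end{remark}

\subsection{The representation by kernels and its consequences}\label{path}

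Now let $\Omega=S\times E$, where $S$ is Polish and $E$ is compact metric.
Let $\F$ be the Borel sigma algebra, and let $\G$ be generated by the state
$s\in S$. The space $L_\F$ consists of all bounded Borel functions, and $ca$
denotes the finite signed Borel measures. We consider maps $\pi$ from $L_\F$
to the real universally measurable functions on $S$, and we require (MON),
(QCO) and (REG) to hold at every state. A \emph{prior} is a Borel probability
on $S$.

Let $\B$ be the space of bounded Borel functions on $E$, and $\Delta$ the
compact metric space of probabilities on $E$. We write $q(x)=\int x\,dq$ and
$X_s=X(s,\cdot)$. A \emph{kernel} is a map $\kappa:S\to\Delta$. By (REG)
applied to $\{s\}\times E$, there are functionals $\pi_s:\B\to\R$ with
$\pi(X)(s)=\pi_s(X_s)$. The dual function is
\[
R(s,t,q):=\sup_{t'<t}\ \inf\{\pi_s(x)\mid x\in\B,\ q(x)\ge t'\},
\qquad (s,t,q)\in W:=S\times\R\times\Delta .
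\]

For an integer $m\ge1$ let $\B_m=\{x\in\B\mid |x|\le m\}$, and let $U_m$ be
the set of upper semicontinuous $f\in\B_m$. It is a compact metric space
under the Hausdorff distance between the hypographs
$\{(e,r)\mid -m\le r\le f(e)\}$.

\begin{definition}
The map $\pi$ satisfies
\begin{description}
\item[(ANA)] if $(s,f)\mapsto\pi_s(f)$ is upper semianalytic on every
$S\times U_m$, that is, the sets $\{(s,f)\mid\pi_s(f)>c\}$ are analytic;
\item[($P$-LSC)] for a prior $P$, if $\{X\mid\pi(X)\le Y\ P\text{-a.s.}\}$ is
$\sigma(L_\F,ca)$-closed for every Borel $Y:S\to\R$.
\end{description}
\end{definition}

In ($P$-LSC) only the law of the state is fixed, and no measure on $E$ is
involved. For $P=\delta_s$ it says that $\pi_s$ is $\sigma(\B,ca)$-lower
semicontinuous.

\begin{theorem}\label{main}
Let $\pi$ be (MON), (QCO), (REG) and (ANA). Then $R$ is universally
measurable, and the following are equivalent.
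\begin{description}
\item[(i)] $\pi$ is ($P$-LSC) for every prior $P$.
\item[(ii)] For all $X\in L_\F$ and $\varepsilon>0$ there is a universally
measurable kernel $\kappa$ such that
\begin{equation}\label{ker}
\pi(X)(s)-\varepsilon\le R(s,\kappa_s(X_s),\kappa_s)\le\pi(X)(s)
\qquad\text{for every }s\in S.
\end{equation}
\end{description}
\end{theorem}

One kernel therefore solves the dual problem under all priors at once.

\begin{corollary}\label{cor}
Assume the hypotheses of Theorem \ref{main} and (i). The kernel in
\eqref{ker} satisfies $K(X,P\otimes\kappa)\ge\pi(X)-\varepsilon$ $P$-a.s.\
for every prior $P$. In particular
\[
\pi(X)=\esssup\{K(X,Q)\mid Q=P\text{ on }\G\}\qquad P\text{-a.s.}
\]
\end{corollary}

\begin{proof}
Under $P\otimes\kappa$ the conditional expectation of $\xi$ is
$\kappa_s(\xi_s)$. Where it is at least $\kappa_s(X_s)$, we have
$\pi(\xi)(s)\ge R(s,\kappa_s(X_s),\kappa_s)$.
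\end{proof}

In two situations it is enough to check (i) for Dirac priors.

\begin{theorem}\label{point}
Let $\pi$ be (MON), (QCO), (REG) and (ANA), and let each $\pi_s$ be
$\sigma(\B,ca)$-lower semicontinuous. Then (i) and (ii) hold under either of
the following hypotheses.
\begin{description}
\item[(H1)] The map $(s,f)\mapsto\pi_s(f)$ is Borel on every $S\times U_m$.
Moreover, on $\bigcup_mU_m$ each $\pi_s$ is the supremum of countably many
increasing functionals that are continuous along bounded decreasing sequences.
\item[(H2)] Every union of $\aleph_1$ Lebesgue null sets is null.
\end{description}
Under (H1) the function $R$ is Borel.
\end{theorem}

The functionals in (H1) need not be quasiconvex, and they need not depend
measurably on $s$. Hypothesis (H2) follows from Martin's axiom with
$2^{\aleph_0}>\aleph_1$, so it is relatively consistent with ZFC \cite{MS}.
We do not know whether Theorem \ref{point} holds in ZFC without (H1). Theorem
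\ref{main} uses no additional axiom.

The next two propositions show the limits of Theorem \ref{main}.

\begin{proposition}\label{ex1}
For suitable $S$ and $E$ there is a sublinear $\pi$ that satisfies the
hypotheses of Theorem \ref{main} and (i), but has no representation
\begin{equation}\label{rr}
\pi_s(x)=\sup_{q\in\Delta}r(s,q(x),q),\qquad s\in S,\ x\in\B,
\end{equation}
with $r:W\to[-\infty,\infty]$ upper semianalytic. In particular $\pi$ is not
generated by sets of measures with analytic graph.
\end{proposition}

\begin{proposition}\label{ex2}
Assume the continuum hypothesis and let $S=E=[0,1]$. There is a sublinear,
(MON) and (REG) map with Borel values that satisfies (i) but not (ii).
\end{proposition}

\begin{remark}\label{classes}
Suppose that \eqref{rr} defines a real valued map, where $r$ is upper
semianalytic, and increasing and left continuous in $t$. Then (ANA) holds by
projection, $r\le R$, and measurable selection gives (ii). This covers the
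second class in the Introduction.

For the first class, (ANA) again follows by projection. By measurable
selection, $\pi(X)\le Y$ $P$-a.s.\ means that
$E_{P\otimes\kappa}[\ell(X)1_A]\le E_P[\ell(Y)1_A]$ for all universally
measurable selections $\kappa$ of $\mathcal Q$ and all $A\in\G$ on which $Y$
is bounded. The left side is lower semicontinuous in $X$ by the subgradient
inequality for $\ell$, so (i) holds.
\end{remark}

\begin{remark}
A Polish second factor $E_0$ can be treated by embedding it in a compact
metric space $E$ and letting $\pi$ act on restrictions to $S\times E_0$. If
$q(E_0)<1$, then $R(s,t,q)=\inf\pi_s$, the least possible value. So the
kernels in \eqref{ker} can be chosen concentrated on $E_0$.
\end{remark}

\section{Preliminary results}\label{s3}

\subsection{Conditional separation}

This subsection is in the setting of Theorem \ref{qs}. Taking the expectation
of $\pi$, as is done for convex maps in \cite{DS}, destroys quasiconvexity.
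We apply the directedness argument of \cite{DS} to a level set instead.

\begin{lemma}\label{sep}
Let $\pi$ be (MON), (QCO), (REG) and (LSC). Let $Y\in L_\G$, and let $A\in\G$
be a nonpolar set on which $\pi(X)>Y$. There are $\delta>0$ and
$Q\in\mathcal P$ with $Q(A)=1$ such that, for all $\xi\in L_\F$,
\begin{equation}\label{gap}
E_Q[\xi|\G]\le E_Q[X|\G]-\delta\qquad Q\text{-a.s.\ on }\{\pi(\xi)\le Y\}.
\end{equation}
\end{lemma}

\begin{proof}
If $A\cap\{\pi(\xi)\le Y\}$ is polar for all $\xi$, any $Q\in\mathcal P$ with
$Q(A)=1$ will do. Otherwise we shrink $A$ so that $\pi(\eta)\le Y$ on $A$ for
some $\eta$. The set $C=\{\xi\mid\pi(\xi)\le Y\text{ q.s.\ on }A\}$ is convex
and contains $\eta$ but not $X$. It is closed, being the inverse image of the
level set at $Y1_A+\pi(0)1_{A^c}$ under the continuous map
$\xi\mapsto\xi1_A$. So $\sup_{\xi\in C}\int\xi\,d\mu<\int X\,d\mu$ for some
$\mu\in L^*$.

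The set $C$ is stable under subtracting nonnegative elements of $L_\F$ and
under adding elements that vanish on $A$. Hence $\int\xi\,d\mu\ge0$ for
$\xi\ge0$, and $\int_{A^c}\xi\,d\mu=0$ for all $\xi$. By the Hahn
decomposition and (a), $\mu$ acts on $L_\F$ as $1_A\mu^+$. Normalize this
nonzero measure to $Q_0\in\mathcal P$.

By (REG) the family $\{E_{Q_0}[\xi|\G]\mid\xi\in C\}$ is upward directed. Its
$Q_0$-essential supremum $\beta$ therefore satisfies
$E_{Q_0}[\beta]=\sup_{\xi\in C}E_{Q_0}[\xi]<E_{Q_0}[X]$. For some $\delta>0$
the set $\{\beta\le E_{Q_0}[X|\G]-\delta\}\in\G$ has positive $Q_0$-measure.
Let $Q$ be $Q_0$ conditioned on it, which does not change conditional
expectations. Given $\xi$, put $G=\{\pi(\xi)\le Y\}$. Then
$\xi1_G+\eta1_{G^c}\in C$, so $E_Q[\xi|\G]\le\beta$ $Q$-a.s.\ on $G$.
\end{proof}

\subsection{Properties of $U_m$ and of $R$}

We return to the setting of Section \ref{path}. The order of $U_m$ is closed,
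decreasing sequences converge to their infimum, and the operation $\wedge$ is
Borel. These are standard properties of inclusion and intersection of compact
sets. For continuous $g$, the set $\{f\in U_m\mid f<g\}$ is open. Every
$f\in U_m$ is a decreasing limit of continuous functions $g>f$, so the maps
$(f,q)\mapsto q(f)$ and $(f,e)\mapsto f(e)$ are upper semicontinuous.

Truncate a dense sequence of $C(E)$ at $\pm m$ and add all finite minima.
This gives continuous functions
\begin{equation}\label{gk}
g_0=m,\ g_1,\ g_2,\ \dots\in U_m
\end{equation}
such that each $f\in U_m$ is a decreasing limit of some of them.

If $x\in\B_m$ is continuous on a compact set $F$, let $x^F$ equal $x$ on $F$
and $-m$ elsewhere. Then $x^F\in U_m$ and $x^F\le x$. By Lusin's theorem and
(MON), the supremum
\[
\alpha_m(s,c,q):=\sup\{q(x)\mid x\in\B_m,\ \pi_s(x)\le c\}
\]
is unchanged if $\B_m$ is replaced by $U_m$. Put $\alpha=\sup_m\alpha_m$.
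Directly from the definitions,
\begin{equation}\label{Ra}
R(s,t,q)>c\ \Longrightarrow\ \alpha(s,c,q)<t\ \Longrightarrow\ R(s,t,q)\ge c .
\end{equation}
Thus $R(s,t,q)=\sup\{c\in\mathbb Q\mid\alpha(s,c,q)<t\}$. Also
$R(s,q(x),q)\le\pi_s(x)$, which is the second inequality in \eqref{ker}.

\subsection{On analytic sets}

We use the following results on Polish spaces, with their numbers in
\cite{Ke}.
\begin{description}
\item[(D1)] Analytic sets are universally measurable (21.10). An analytic
subset of a product has a universally measurable selection on its projection
(Jankov--von Neumann, 18.1).
\item[(D2)] A coanalytic set is the union of an increasing family of Borel
sets, indexed by the countable ordinals, such that each of its analytic
subsets lies in one of them (34.4 and 35.23).
\item[(D3)] A Borel set with compact sections has a Borel projection (28.8).
A Borel set with $\sigma$-compact sections is a countable union of Borel sets
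with compact sections (Saint Raymond, 35.46).
\end{description}

\section{Proof of the main results}\label{s4}

\subsection{Outline of the proof}

Theorem \ref{qs} follows quickly from Lemma \ref{sep}. For Theorem \ref{main}
we have to choose measurably, whenever $\pi(X)(s)>c$, a measure $q$ with
$\alpha(s,c,q)<q(X_s)$. Lemma \ref{sep} gives less. Its measure depends on
the prior, and the null set in \eqref{gap} depends on $\xi$. We proceed in
three steps.
\begin{description}
\item[I] We find analytic subsets $\Theta_\gamma$, $\gamma<\omega_1$, of
$\{\alpha\le t\}$. They consist of the points at which this inequality has a
countable certificate of rank at most $\gamma$.
\item[II] We show that \eqref{gap} produces such certificates almost surely,
with a countable bound on their ranks.
\item[III] In each state we select at the least rank available. The selection
does not refer to any prior, and by II it is measurable for all of them.
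\end{description}

\subsection{Details}

\begin{proof}[Proof of Theorem \ref{qs}]
Suppose that $Q_1(Z<\pi(X))>0$ for some $Q_1\in\mathcal P$. The variable
$K(X,Q_1)$ is the infimum of countably many values of $\pi$, and it is at most
$Z$. So $\{Z\vee\pi(\eta)<\pi(X)\}$ is nonpolar for some $\eta$. Take
$Y=\lambda\pi(X)+(1-\lambda)\pi(\eta)\in L_\G$ with $\lambda<1$ so close to
$1$ that $A=\{Z<Y<\pi(X)\}$ is nonpolar. For the measure $Q$ of Lemma
\ref{sep}, every $\xi$ admissible in $K(X,Q)$ has $\pi(\xi)>Y$ $Q$-a.s. Hence
$K(X,Q)\ge Y>Z$ $Q$-a.s., a contradiction.
\end{proof}

The following lemma is proved in Section \ref{a1}.

\begin{lemma}\label{key}
Let $\pi$ be (MON), (REG) and (ANA), and let $c\in\R$. There is an increasing
family $(\Theta_\gamma)_{\gamma<\omega_1}$ of analytic subsets of $W$ with the
following properties.
\begin{description}
\item[(a)] If $(s,t,q)\in\Theta_\gamma$, then $\alpha(s,c,q)\le t$.
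\item[(b)] For each Borel probability $\nu$ on $W$ there are
$\gamma<\omega_1$ and Borel maps $\xi^m:W\to U_m$, $m\ge1$, such that
$\nu$-almost every $w=(s,t,q)\notin\Theta_\gamma$ satisfies
\begin{equation}\label{bad}
q(\xi^m(w))\ge t\quad\text{and}\quad\pi_s(\xi^m(w))\le c
\end{equation}
for some $m$.
\end{description}
\end{lemma}

For fixed $X\in L_\F$ and $c\in\mathbb Q$, put $D=\{\pi(X)>c\}$ and
\[
\Gamma_\gamma=\{(s,q)\mid (s,t,q)\in\Theta_\gamma\text{ for some }t<q(X_s)\}.
\]
Let $D_\gamma$ be the projection of $\Gamma_\gamma$ on $S$. Both
$\Gamma_\gamma$ and $D_\gamma$ are analytic and increase with $\gamma$. On
$\Gamma_\gamma$ we have $\alpha(s,c,q)<q(X_s)$, so $D_\gamma\subseteq D$.

\begin{proposition}\label{bound}
Under the hypotheses of Theorem \ref{main}, let $P$ be a prior for which
$\pi$ is ($P$-LSC). Then
\begin{equation}\label{exh}
P(D\setminus D_\gamma)=0\quad\text{for some }\gamma<\omega_1 .
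\end{equation}
\end{proposition}

\begin{proof}
The increasing function $\gamma\mapsto P(D_\gamma)$ on $\omega_1$ attains its
maximum at some $\gamma_0$. Suppose that $D\setminus D_{\gamma_0}$ contains a
Borel set $A$ with $P(A)>0$.

Let $L^*$ consist of the $\mu\in ca$ such that the first marginal of $|\mu|$
is absolutely continuous with respect to $P$. The polar sets in $\G$ are then
the $P$-null ones. Each set $\{\xi\mid\pi(\xi)\le Y\ P\text{-a.s.}\}$ is an
intersection of $\sigma(L_\F,ca)$-closed half-spaces. Its elements may be
changed freely over $P$-null sets of states. So, if it is nonempty, any
measure that is bounded above on it lies in $L^*$. Thus (LSC) holds for
$L^*$, once we replace the values of $\pi$ by Borel $P$-versions and let
$L_\G$ consist of all real Borel functions on $S$.

Apply Lemma \ref{sep} with $Y=c$, and disintegrate $Q=P'\otimes\kappa$ with
$\kappa$ Borel. Then $P'\ll P$ and $P'(A)=1$. Let $\nu$ be the image of $P'$
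under
\[
w(s)=(s,\ \kappa_s(X_s)-\delta/2,\ \kappa_s),
\]
and take $\gamma\ge\gamma_0$ and $\xi^m$ from Lemma \ref{key}(b). Each
function $(s,e)\mapsto\xi^m(w(s))(e)$ belongs to $L_\F$. By \eqref{gap},
condition \eqref{bad} fails at $w(s)$ for $P'$-almost all $s$ and all $m$.
Hence $w(s)\in\Theta_\gamma$ for $P'$-almost all $s$, and $P'(D_\gamma)=1$. It
follows that $P(A\cap D_\gamma)>0$, which contradicts the choice of
$\gamma_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Measurability.} Fix $c$ and a probability on $S\times\Delta$. For
rational $t$, apply Lemma \ref{key} to its image under
$(s,q)\mapsto(s,t,q)$. Since \eqref{bad} implies $\alpha(s,c,q)\ge t$, we get
an analytic subset of $\{\alpha(\cdot,c,\cdot)\le t\}$ that contains
$\{\alpha(\cdot,c,\cdot)<t\}$ up to a null set. The union of these sets over
$t<a$ equals $\{\alpha(\cdot,c,\cdot)<a\}$ up to a null set. So
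$\alpha(\cdot,c,\cdot)$ is universally measurable, and by \eqref{Ra} so is
$R$.

\emph{(i)$\Rightarrow$(ii).} We use (i) only through the fact that
\eqref{exh} holds for all priors. Fix $X$ and $c\in\mathbb Q$. Dirac priors
give $D=\bigcup_\gamma D_\gamma$. By (D1), choose a universally measurable
selection $\varphi_\gamma$ of $\Gamma_\gamma$ for each $\gamma$. For $s\in D$
put $\kappa^c_s=\varphi_\gamma(s)$, where $\gamma$ is least with
$s\in D_\gamma$.

For each $\gamma$, the restriction of $\kappa^c$ to $D_\gamma$ is pasted from
countably many universally measurable maps on universally measurable sets. By
\eqref{exh}, $\kappa^c$ is therefore measurable for the completion of every
prior. By \eqref{Ra}, $R(s,\kappa^c_s(X_s),\kappa^c_s)\ge c$ on $D$. Now
enumerate $\mathbb Q$, let $c(s)$ be the first rational in
$(\pi(X)(s)-\varepsilon,\pi(X)(s))$, and put $\kappa_s=\kappa_s^{c(s)}$.

\emph{(ii)$\Rightarrow$(i).} Let $P(\pi(X)>Y)>0$. Choose $c\in\mathbb Q$ and
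$\varepsilon>0$ such that $\{Y<c<\pi(X)-\varepsilon\}$ has positive measure.
On this set the kernel in \eqref{ker} satisfies
$\alpha(s,c,\kappa_s)<\kappa_s(X_s)$. Both sides are universally measurable.
So there is a Borel subset $A$ with $P(A)>0$ on which $\kappa$ is Borel and
the difference is at least some $\delta>0$. For $Q=P(\cdot|A)\otimes\kappa$ we
get $E_Q[\xi]\le E_Q[X]-\delta$ whenever $\pi(\xi)\le Y$ $P$-a.s. Thus $X$ is
not in the closure of the level set.
\end{proof}

The second measurability lemma is proved in Section \ref{a2}.

\begin{lemma}\label{borel}
Under the hypotheses of Theorem \ref{point} with (H1), the function
$\alpha_m(\cdot,c,\cdot)$ is Borel for all $m$ and $c$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{point}]
Proposition \ref{bound} for Dirac priors gives $D=\bigcup_\gamma D_\gamma$.

Under (H1), Lemma \ref{borel} shows that $\alpha(\cdot,c,\cdot)$ and $R$ are
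Borel. The Borel set $\{(s,q)\mid\alpha(s,c,q)<q(X_s)\}$ contains all
$\Gamma_\gamma$, so its projection is $D$. Select $\kappa^c$ from it by (D1)
and paste over $c$ as above. This gives (ii).

By the isomorphism theorem for measures, (H2) extends to the null sets of any
prior $P$. If $\gamma_0$ maximizes $P(D_\gamma)$, then
$D\setminus D_{\gamma_0}$ is a union of $\aleph_1$ null sets. So under (H2)
we have \eqref{exh} for all priors, and (ii) follows. In both cases Theorem
\ref{main} gives (i).
\end{proof}

\section{Appendix}

\subsection{Proof of the key Lemma \ref{key}}\label{a1}

The ordered set $\A$ below is a random version of the amoeba order of Martin
and Solovay \cite{MS}. The use of countable maximal antichains as coanalytic
certificates comes from the theory of Suslin forcing \cite{JS}. Step 4 follows
the unfolding proof of the Baire property of analytic sets
\cite[\S21]{Ke}. The argument itself requires no forcing.

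Fix $m$ and let $W_m=S\times(-m,m)\times\Delta$. Throughout, $w$ stands for
$(s,t,q)$. Call $f\in U_m$ \emph{large at} $w\in W_m$ if $q(f)>t$. The
constant $m$ is always large, and the constant $-m$ never is.

Let $N=\{(s,f)\in S\times U_m\mid\pi_s(f)>c\}$. If $N\ne\emptyset$, write
$N=\psi(\N^\N)$ with $\psi$ continuous. For $u\in\N^{<\N}$, let $N^u$ be the
set of $(s,f)$ such that $\psi(b)=(s,h)$ for some $b$ extending $u$ and some
$h\le f$. If $N=\emptyset$, put $N^u=\emptyset$. These sets are analytic and
their sections $N^u_s$ are upward closed. We have $N^u=\bigcup_iN^{ui}$, and
$N^\emptyset=N$ by (MON). Moreover, for $b\in\N^\N$,
\begin{equation}\label{star}
f_n\downarrow f\ \text{ and }\ f_n\in N_s^{b|n}\text{ for all }n
\quad\Longrightarrow\quad f\in N_s .
\end{equation}
Indeed, there are $h_n\le f_n$ with $(s,h_n)\to\psi(b)=(s,h)$, and $h\le f$
because the order is closed.

\medskip\noindent\emph{Step 1: certificates.}
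Consider the Polish space of families $z=(f_v,u_v)_{v\in\N^{<\N}}$ with
$f_v\in U_m$ and $u_v\in\N^{<\N}$, where $f_\emptyset=m$,
$u_\emptyset=\emptyset$, $f_{vj}\le f_v$, and $u_{vj}$ extends $u_v$ by one
term. Recall the functions \eqref{gk}. We call $z$ a \emph{certificate} for
$w$ if, whenever $f_v$ is large at $w$:
\begin{description}
\item[(C1)] $f_v\in N_s^{u_v}$;
\item[(C2)] $f_v\le g_{|v|}$, or $f_v\wedge g_{|v|}$ is not large at $w$;
\item[(C3)] if $f\le f_v$ is large at $w$, then so is $f\wedge f_{vj}$ for
some $j$.
\end{description}

Suppose that $w$ has a certificate, and let $f$ be large at $w$. By (C3)
there is a branch $(v_n)$, $|v_n|=n$, along which all $f\wedge f_{v_n}$ are
large. By (C1) and \eqref{star}, $h=\inf_nf_{v_n}$ belongs to $N_s$. If
$g_n\ge f$, then $f_{v_n}\wedge g_n$ is large, so $h\le g_n$ by (C2). Hence
$h\le f$ and $\pi_s(f)>c$. This proves $\alpha_m(s,c,q)\le t$.

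Conditions (C1) and (C2) define an analytic set of pairs $(w,z)$, and (C3)
defines a coanalytic set. Intersect the first with the $\gamma$-th Borel set
that (D2) gives for the second, and project on $W_m$. We obtain increasing
analytic sets $\Theta^m_\gamma$ on which $\alpha_m(s,c,q)\le t$. Put
\[
\Theta_\gamma=\{w\in W\mid w\in\Theta^m_\gamma\text{ for all }m>|t|\}.
\]
Then (a) holds. For (b) it is enough to find, for each $m$, an ordinal
$\gamma_m<\omega_1$ and a Borel map $\xi^m$ such that \eqref{bad} holds a.e.\
on $W_m\setminus\Theta^m_{\gamma_m}$. We then take $\gamma=\sup_m\gamma_m$.

\medskip\noindent\emph{Step 2: a reduction.}
A \emph{field} is a Borel map $W_m\to U_m$. Fields can be pasted along
countable Borel partitions. So, among the Borel sets on which some field
satisfies \eqref{bad}, there is one, $W'$, of maximal $\nu$-measure. Let
$\xi^m$ be a corresponding field, extended by $-m$ to $W$. Replace $\nu$ by
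its restriction to $W_m\setminus W'$, which we may assume nonzero. By
maximality and (D1), every field $\xi$ satisfies
\begin{equation}\label{dag}
q(\xi(w))\ge t\ \Longrightarrow\ \xi(w)\in N_s\qquad\text{for a.e.\ }w.
\end{equation}
We shall construct a Borel map $z(\cdot)$ such that $z(w)$ is a certificate
for all $w$ in a Borel set of full measure. Its graph over that set is Borel.
So (D2) places that set inside one $\Theta^m_{\gamma_m}$, as required.

\medskip\noindent\emph{Step 3: countable predense sets.}
Let $\A$ be the set of fields $p$ such that $p(w)$ is large at $w$ on a set of
positive measure, ordered pointwise. Call $p,p'\in\A$ \emph{compatible} if
$p\wedge p'\in\A$. A subset of $\A$ is \emph{dense below} $p$ if every
$p'\le p$ in $\A$ dominates one of its members. It is \emph{predense below}
$p$ if every such $p'$ is compatible with one of its members. For $p=m$ we
omit ``below $p$''.

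Put $\theta(p)=\int(q(p(w))-t)^+\,d\nu$ and
$\|p-p'\|=\int q(|p(w)-p'(w)|)\,d\nu$. Then $p\in\A$ if and only if
$\theta(p)>0$, and $\theta(p\wedge p')\ge\theta(p)-\|p-p'\|$. So incompatible
$p,p'\in\A$ satisfy $\|p-p'\|\ge\theta(p)>0$. A pairwise incompatible family
is thus a discrete subset of a separable $L^1$ space, and it is countable.
Taking maximal such families gives:
\begin{description}
\item[(F1)] A set that is dense below $p$ contains a countable set of fields
$\le p$ that is predense below $p$.
\end{description}
Predensity also passes to almost every point:
\begin{description}
\item[(F2)] Let $\{d_j\}$ be countable and predense below $p$. For a.e.\ $w$
and every $f\le p(w)$ that is large at $w$, some $f\wedge d_j(w)$ is large at
$w$.
\end{description}
Indeed, the pairs $(w,f)$ that violate this form a Borel set. If its
projection had positive measure, (D1) would give a Borel selection on a Borel
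set of positive measure. Extended by $-m$, this selection would be an element
of $\A$ below $p$ that is compatible with no $d_j$.

\medskip\noindent\emph{Step 4: accepting and rejecting.}
A \emph{grid} is a sequence $(\mathcal D_n)$ of countable predense sets. A
\emph{limit} of $p\in\A$ at $w$ along the grid is a function
$p(w)\wedge\inf_nd_n(w)$, where $d_n\in\mathcal D_n$ and all the functions
$(p\wedge d_1\wedge\dots\wedge d_n)(w)$ are large at $w$. We say that $p$
\emph{rejects} $u$ if there is a grid such that, for a.e.\ $w$, no limit of
$p$ at $w$ lies in $N^u_s$. We say that $p$ \emph{accepts} $u$ if no $p'\le p$
in $\A$ rejects $u$. Acceptance passes to smaller elements of $\A$. We need
three facts.

\smallskip
(1) \emph{No $p\in\A$ rejects $\emptyset$.} Take any grid and enumerate each
$\mathcal D_n$. At a point $w$ where $p(w)$ is large, choose successively the
first $d_n\in\mathcal D_n$ that keeps the minimum large. By (F2) this is
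possible at almost every such $w$. The resulting limit $\xi(w)$ is Borel in
$w$ and satisfies $q(\xi(w))\ge t$. By \eqref{dag} it lies in $N_s$ on a set
of positive measure.

\smallskip
(2) \emph{If $p$ accepts $u$, then $p(w)\in N^u_s$ for almost every $w$ at
which $p(w)$ is large.} Otherwise this fails on a Borel set of positive
measure. The field equal to $p$ on that set and to $-m$ elsewhere rejects
$u$, with the grid $\mathcal D_n=\{m\}$.

\smallskip
(3) \emph{If $p$ accepts $u$, then some $p'\le p$ in $\A$ accepts $ui$ for
some $i$.} Suppose not. Then, for each $i$, the elements of $\A$ that reject
$ui$ or are incompatible with $p$ form a dense set. Let $\mathcal D^i$ be a
countable predense subset of it. For each $d\in\mathcal D^i$ that rejects
$ui$, fix a grid that witnesses this. Merge all these grids and all the sets
$\mathcal D^i$ into one grid.

Discard the countably many null sets attached to these rejections and
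incompatibilities. Let $f$ be a limit of $p$ along the merged grid at a
remaining point $w$, and fix $i$. The element $d$ chosen from $\mathcal D^i$
has $(p\wedge d)(w)$ large. So it is compatible with $p$, and it rejects $ui$.
The choices made in the grid of $d$ define a limit of $d$ that dominates $f$.
That limit is outside $N^{ui}_s$, hence so is $f$. Since $i$ was arbitrary,
$f\notin N^u_s$. Thus $p$ rejects $u$, a contradiction.

\medskip\noindent\emph{Step 5: construction of the certificate.}
By (1), $p_\emptyset=m$ accepts $u_\emptyset=\emptyset$. Suppose that
$p_v\in\A$ accepts $u_v$, and let $g=g_{|v|+1}$. Consider the $p\le p_v$ in
$\A$ that accept some $u_vi$ and satisfy $p\le g$ or $p\wedge g\notin\A$. They
are dense below $p_v$: apply (3), and then pass from $p$ to $p\wedge g$ if the
latter is in $\A$. By (F1) choose among them a sequence $(p_{vj})_j$,
possibly with repetitions, that is predense below $p_v$. Let $u_{vj}$ be an
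extension $u_vi$ accepted by $p_{vj}$.

The map $z(w)=(p_v(w),u_v)_v$ is Borel. For a.e.\ $w$ it satisfies (C1) by
(2), (C2) by construction, and (C3) by (F2). \qed

\subsection{Proof of Lemma \ref{borel}}\label{a2}

For $\sigma$-ideals of compact sets, the relation between the complexity of
an ideal and that of its annihilating measures is studied by Debs \cite{De}.
The compactness argument below is the one in the proof of
\cite[Theorem 3.9]{MMS}.

Fix $m$ and $c$. By (MON) and lower semicontinuity, the convex set
$C_s=\{x\in\B_m\mid\pi_s(x)\le c\}$ contains the lower limit of each of its
sequences. Every functional $\phi$ in (H1) is upper semicontinuous on $U_m$:
if $\phi(f)<a$, then $\phi(g)<a$ for some continuous $g>f$. So the Borel set
$N=\{(s,f)\in S\times U_m\mid\pi_s(f)>c\}$ has $\sigma$-compact sections. By
(D3), $N=\bigcup_{n\ge1}N_n$, where the $N_n$ are Borel with compact sections,
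and the sets
\[
S_{n,k}=\{s\mid\text{no }h\le g_k\text{ satisfies }(s,h)\in N_n\}
\]
are Borel. We claim that $x\in\B_m$ agrees $q$-a.s.\ with an element of $C_s$
if and only if
\begin{equation}\label{crit}
\text{for all }n,j\ge1\text{ there is }k\text{ with }s\in S_{n,k}
\text{ and }q(\{x>g_k\})<2^{-n-j}.
\end{equation}

For necessity we may assume $x\in C_s$. Take a compact $F$ with
$q(F)>1-2^{-n-j}$ on which $x$ is continuous. No element of the compact set
$(N_n)_s$ lies below $x^F$. Since $x^F$ is a decreasing limit of functions
$g_k$, the same is true for some $g_k\ge x^F$. This gives \eqref{crit}.

For sufficiency fix $j$ and choose $k(n)$ as in \eqref{crit}. The set
$\bigcap_n\{x\le g_{k(n)}\}$ contains a compact $F_j$ with $q(F_j)>1-2^{-j}$
on which $x$ is continuous. Then $x^{F_j}\le g_{k(n)}$ for all $n$, so
$x^{F_j}\in C_s$. The function $\liminf_jx^{F_j}$ lies in $C_s$ and equals $x$
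$q$-a.s.\ by the Borel--Cantelli lemma. This proves the claim.

The image of $C_s$ in $L^2(q)$ is bounded and convex. It is closed, as one
sees by taking the lower limit of an a.s.\ convergent subsequence. So it is
weakly compact, and the set $H=\{(s,q,\mu)\mid\mu=xq,\ x\in C_s\}$ has compact
sections in the weak$^*$ compact metric space of measures of norm at most $m$.
On the closed set of pairs with $|\mu|\le mq$, the density $d\mu/dq$ has a
version in $\B_m$ that is jointly Borel in $(q,\mu,e)$: take the upper limit
of the ratios along a refining, generating sequence of finite partitions. By
\eqref{crit}, $H$ is Borel. Finally, $\{\alpha_m(\cdot,c,\cdot)\ge t\}$ is the
projection of $H\cap\{\mu(E)\ge t\}$, which is Borel by (D3). \qed

\subsection{The two counterexamples}

The first example rests on the fact that the leftmost branch of a tree can be
found from any bound for it, an idea familiar from \cite{So}.

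\begin{proof}[Proof of Proposition \ref{ex1}]
Let $S$ be the Polish space of trees on $\N=\{0,1,\dots\}$, and let
$E=\{0,1\}^{\N\times\N}$. Let $\lambda$ make the events
$V_{n,i}=\{e_{n,i}=1\}$ independent, with $\lambda(V_{n,i})=2^{-n-2}$. If the
tree $s$ has an infinite branch, let $b_s$ be the lexicographically least one
and put $F_s=E\setminus\bigcup_nV_{n,b_s(n)}$. Then
$1/2\le\lambda(F_s)\le3/4$. If $s$ is well founded, put $F_s=\emptyset$. Let
$\pi_s(x)$ be the $\lambda$-essential supremum of $x$ on $E\setminus F_s$.

This defines a sublinear, (MON) and (REG) map. The map $s\mapsto b_s$ is
measurable for the sigma algebra generated by the analytic sets, so $\pi(X)$
is universally measurable. The condition $\pi(X)\le Y$ $P$-a.s.\ says that
$X\le Y$ a.e.\ for the measure $1_{\{e\notin F_s\}}P(ds)\lambda(de)$. Hence
(i) holds.

To check (ANA), let $A=\{f>c\}$ and suppose that $\lambda(A)>0$. By
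independence, each set $J_n=\{i\mid\lambda(A\cap V_{n,i})=0\}$ is finite. Let
$\tau$ be the finitely branching tree of those $u\in s$ with $u(n)\in J_n$ for
all $n<|u|$. It is a Borel function of $(s,f)$. Now $\pi_s(f)\le c$ if and
only if $b_s$ exists and is a branch of $\tau$. Therefore $\pi_s(f)>c$ if and
only if $\tau$ has no branch, or some branch $b$ of $s$ lies strictly to the
left of all branches of $\tau$. By K\"onig's lemma, the first alternative says
that some level of $\tau$ is empty. The requirement on $b$ in the second says
that, for some $n$, all nodes of $\tau$ of length $n$ lie strictly to the
right of $b|n$. So the condition is analytic.

Suppose that \eqref{rr} holds with $r$ upper semianalytic. The set $H$ of
pairs $(s,q)$ with $r(s,t,q)>-\infty$ for some $t$ is analytic. Let
$(s,q)\in H$ with such a $t$, and let $\lambda(A\setminus F_s)=0$. If
$q(A)>0$, then $x=-k+(t+k)1_A/q(A)$ gives $r(s,t,q)\le\pi_s(x)=-k$ for all
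$k$, which is impossible. So $q(A)=0$. Conversely, if $q(A)=0$ for all
$q\in H_s$, then $\pi_s(1_A)=\pi_s(0)$ by \eqref{rr}, and
$\lambda(A\setminus F_s)=0$.

By the Halmos--Savage lemma, $H_s$ has a countable subfamily with the same
null sets. Hence $s$ is well founded if and only if there are $q_n\in H_s$
with $\lambda\ll\sum_n2^{-n-1}q_n$. Absolute continuity is a Borel relation,
so the well founded trees would form an analytic set. This is false
\cite[27.1]{Ke}.
\end{proof}

The second example follows the transfinite construction of nonmeasurable
functions with measurable superpositions \cite{GL}.

\begin{proof}[Proof of Proposition \ref{ex2}]
Let $\lambda$ be Lebesgue measure and $\rho(x)$ the $\lambda$-essential
supremum of $x$. Enumerate $S=\{s_\gamma\}$ and $L_\F=\{X^\gamma\}$ by the
countable ordinals. For $s=s_\gamma$, the set
$\bigcap_{\beta\le\gamma}\{X^\beta_s\le\rho(X^\beta_s)\}$ has full measure. So
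it has a countable subset $T_s$ with $\sup_{T_s}X^\beta_s=\rho(X^\beta_s)$ for
all $\beta\le\gamma$. Put $\pi_s(x)=\sup_{T_s}x$.

For each $X$ we have $\pi(X)(s)=\rho(X_s)$ outside a countable set, so
$\pi(X)$ is Borel. Let $P_0$ be the atomless part of a prior $P$. Then
$\pi(X)\le Y$ $P$-a.s.\ means that $X\le Y$ a.e.\ for $P_0\otimes\lambda$, and
that $X_s\le Y(s)$ on $T_s$ for every atom $s$ of $P$. This gives (i).

A universally measurable kernel agrees $\lambda$-a.e.\ with a Borel kernel
$\kappa$. The Borel set $G=\{(s,e)\mid\kappa_s(\{e\})>0\}$ has countable
sections, so $\pi(1_G)(s)=0$ for all but countably many $s$. For these $s$ the
countable set $T_s$ contains no atom of $\kappa_s$, and so $\kappa_s(T_s)=0$.
Hence $R(s,t,\kappa_s)=-\infty$ for all $t$, and (ii) fails.
\end{proof}

\end{document}
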